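# How Much Time Can a Cross Section Use? The Minimax Rate for Instrumented Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly, Pruitt, and Su (2020) estimate the map from instruments to factor loadings at rate $\sqrt{NT}$, provided $T/N\to0$. We determine how far any estimator can relax this condition. In their model, with fixed numbers of instruments and factors and with uniform bounds on moments and factor strength added, the minimax error is of order $(NT)^{-1/2}+N^{-3/2}$. The $\sqrt{NT}$ rate is therefore attainable if and only if $T=O(N^2)$. Necessity holds even for a fixed, known law of the instruments, factors, and errors. A sample-splitting estimator attains the minimax rate. Least squares does not, and an example disproves the conjecture that it stays asymptotically normal when $T/N$ has a positive limit. If the instruments' second moment may vary over time, the minimax error with one factor and two instruments rises to $N^{-1/2}$. The faster rate returns when errors have bounded serial dependence given instruments and factors.

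**Keywords:** IPCA, Minimax Rate, Stochastic Panel, Common Shocks, Incidental Parameters

# 1 Introduction

Linking factor loadings to observed attributes lets every entry of a panel inform the same few parameters. Instrumented principal component analysis (IPCA), developed by Kelly, Pruitt, and Su (2020, henceforth KPS), does this with the model

$$x_{i,t}=c_{i,t}\Gamma f_t+e_{i,t},\qquad i\le N,\ t\le T. \tag{1}$$

The outcome $x_{i,t}$ and the $1\times L$ instrument vector $c_{i,t}$ are observed. The $K$ factors $f_t$ are latent, and the target is the $L\times K$ matrix $\Gamma$, up to rotation.

KPS prove that least squares converges at rate $\sqrt{NT}$ when $T/N\to0$. They conjecture that, when $T/N$ has a positive limit, the limit law is still normal but has a nonzero mean. This suggests that long panels call only for a bias correction.

We show that there is an obstacle that no correction removes. It comes from a distinctive feature of the KPS framework. Their "stochastic panels" allow both permanent individual traits and aggregate shocks, so the errors may load on omitted common shocks. Those loadings are orthogonal to the instruments in the population. Among the $N$ sampled individuals they are correlated with the instruments by chance, and further periods repeat the same chance correlation.

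**Minimax Rate** Under the KPS assumptions and the uniform bounds in Assumption U below, the best possible error is of order

$$r_{N,T}:=\frac1{\sqrt{NT}}+\frac1{N^{3/2}}. \tag{2}$$

In the worst case, a cross section of $N$ individuals can use about $N^2$ periods and no more. The upper and lower bounds match without logarithmic factors.

The closest earlier results fall into two groups. The first has an error term of order $1/N$ or assumes it away. It includes KPS and the regressed-PCA of Chen et al. (2023), whose error bound in fixed dimension is $(NT)^{-1/2}+N^{-1}$. The second assumes independent errors. Choi and Yuan (2025) obtain $\sqrt{NT}$-normality when $T/N^3\to0$, for errors that are independent across individuals and have a common variance within each period. Cai et al. (2026) find sharp minimax rates for the analogous multitask problem with independent observations, and every term in their rate decreases with $T$. Our upper bound improves on the first group. Our lower bound shows that the conclusions of the second cannot extend to stochastic panels.¹

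**Estimation** The optimal estimator uses a family of exactly unbiased moment identities. One group of individuals supplies a preliminary member of the family, a second reduces its variance, and a third evaluates it. The omitted shocks, of which there may be infinitely many, are never counted or estimated.

**Least Squares and Instrument Moments** Two examples settle related points in KPS. In the first, the $1/N$ term of least squares is a product of normal variables, which disproves their conjecture. The second concerns their remark that convergence rates do not depend on the instruments having a constant second moment. If that assumption is simply dropped, no estimator can guarantee a rate faster than $\sqrt N$. We give a replacement condition under which (2) is again the minimax rate.

**Outline** Section 2 states the assumptions and Section 3 constructs the estimator. Section 4 gives the matching bounds. Sections 5 and 6 treat least squares and time-varying instrument moments, and Section 7 concludes. All proofs are in the Appendix.

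> ¹ Fan et al. (2016) study time-invariant characteristics. For conditionally i.i.d. sampling with common shocks, see Andrews (2005). Products of normals are known to arise as limits in two-way exchangeable arrays (Menzel, 2021).

# 2 The Data Generating Process

## 2.1 Stochastic Panels

Fix $1\le K<L$. A stochastic panel is an infinite array $(c_{i,t},e_{i,t},f_t)$ that is stationary in both indices, ergodic under the two shifts jointly, and exchangeable across individuals. Let $\mathfrak F$ be the $\sigma$-algebra of aggregate events, those invariant under the cross-sectional shift. Given $\mathfrak F$, the factors are fixed and the individuals' histories are i.i.d.² Write

$$\mathbb E_{\mathfrak F}:=\mathbb E[\,\cdot\mid\mathfrak F],\qquad \Omega_t:=\mathbb E_{\mathfrak F}[c_{i,t}^\top c_{i,t}],\qquad \theta_t:=\Gamma f_t .$$

We rotate the truth so that $\Gamma^\top\Gamma=\mathbb I_K$. Error is measured by

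$$d(\widehat\Gamma,\Gamma):=\|\Pi_{\widehat\Gamma}-\Pi_\Gamma\|_{\rm op},$$

where $\Pi$ is the orthogonal projection on the column space. Every $K\times K$ matrix $R$ satisfies $\|\widehat\Gamma-\Gamma R\|\ge\sigma_{\min}(\widehat\Gamma)\,d(\widehat\Gamma,\Gamma)$. The KPS parameter space keeps $\sigma_{\min}$ away from zero, so our lower bounds apply under all of their normalizations.

> ² We read their exchangeability condition SP.5 as applying to whole histories. KPS use it this way when they treat individuals' static characteristics as i.i.d.

## 2.2 Assumptions

We retain the labels that KPS give to their assumptions.

- **A.** $\mathbb E_{\mathfrak F}[c_{i,t}^\top e_{i,t}]=0$.
- **B, C.** $\mathbb E\|f_t\|^4$ and $\mathbb E\|c_{i,t}e_{i,t}\|^2$ are finite, $c_{i,t}$ is bounded, $\det\Omega_t$ is bounded away from zero, and $\Gamma$ lies in a compact set of full-rank matrices.
- **D.** (1) $(NT)^{-1/2}\sum_{i,t}c_{i,t}^\top e_{i,t}f_t^\top$ has a centered normal limit. (2) So does $N^{-1/2}\sum_ic_{i,t}^\top e_{i,t}$, conditionally on $\mathfrak F$.³
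- **E.** $(NT)^{-1}\sum_{i,j,t,s}\|\mathbb E[c_{i,t}^\top e_{i,t}e_{j,s}c_{j,s}]\|$ is bounded.
- **F.** $\Omega_t$ equals a constant matrix $\Omega$.

A minimax statement needs uniform constants, which we add. Let $s_i^2:=T^{-1}\sum_tx_{i,t}^2$.

**Assumption U** (Uniform Bounds). *For a constant $M\ge1$ and every $T$:*

1. *$\|c_{i,t}\|^2\le M$ and $\Omega_t\succeq\mathbb I_L/M$ almost surely. Also $\mathbb E\|f_t\|^4$, $\mathbb Ee_{i,t}^4$, and the bound in E are at most $M$.*
2. *$\mathbb E\|T^{-1/2}\sum_tc_{i,t}^\top e_{i,t}f_t^\top\|^2\le M$.*
3. *$\mathbb E[s_i^2\,\mathbf 1\{s_i^2>M\}]\le M/T$.*
4. *$\Pr\{\lambda_{\min}(T^{-1}\sum_tf_tf_t^\top)<1/M\}\le M/\sqrt T$.*

By A, the quantity in U(2) is exactly the second moment of the statistic in D(1). Condition U(3) bounds individuals' mean squares up to sampling noise. Condition U(4) says that all $K$ factors are present.

Let $\mathcal P(M)$ be the class of stochastic panels satisfying A–F and U. Throughout, $M\ge M_0$, a sufficiently large constant depending only on $L$. The symbol $\lesssim$ hides constants depending only on $L$ and $M$.

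> ³ KPS list a third part, D(3), a central limit theorem for the off-diagonal entries of $f_tf_t^\top$. It serves their Appendix B on normalization, and we omit it. It is vacuous when $K=1$, and the panels used for Theorem 1 satisfy it for every $K$.

# 3 Estimator as Variance-Reduced Moment

## 3.1 A Family of Moment Identities

For time series of vectors, write $\langle y,z\rangle:=T^{-1}\sum_ty_tz_t^\top$. Let $w=(z_t,H_t)_{t\le T}$ be any array with $z_t\in\mathbb R^L$ and $H_t\in\mathbb R^{L\times L}$, and let $\bar H:=T^{-1}\sum_tH_t$. Individual $i$'s data define the linear map

$$G_iw:=\frac1T\sum_tc_{i,t}^\top\left(x_{i,t}z_t^\top-c_{i,t}H_t\right).$$

Assumptions A and F give

$$\bar H+\Omega^{-1}\,\mathbb E_{\mathfrak F}[G_iw]=\langle\theta,z\rangle=\Gamma\langle f,z\rangle . \tag{3}$$

For every $w$, the columns of the right-hand side lie in the span of $\Gamma$. We may therefore choose $w$ to make $G_iw$ small.

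The infeasible choice $w^*:=(\theta_t,\theta_t\theta_t^\top)_{t\le T}$ gives $G_iw^*=T^{-1}\sum_tc_{i,t}^\top e_{i,t}\theta_t^\top$, which is of order $T^{-1/2}$. Replacing $\theta_t$ by a cross-sectional regression estimate adds a term of order $N^{-1/2}$. Step 2 below reduces the total to order $T^{-1/2}+N^{-1}$. Averaging over fresh individuals divides this by $\sqrt N$, which yields (2).

## 3.2 The Estimator

Let $Q^-:=Q^{-1}$ if $\lambda_{\min}(Q)\ge1/(2M)$, and $Q^-:=0$ otherwise. Take disjoint groups $I_1,I_2,I_3$ of $n=\lfloor N/3\rfloor$ individuals.

1. **Pilot.** Compute
$$\tilde\theta_t=\Big(\frac1n\sum_{i\in I_1}c_{i,t}^\top c_{i,t}\Big)^{-}\,\frac1n\sum_{i\in I_1}c_{i,t}^\top x_{i,t},\qquad w_0=(\tilde\theta_t,\tilde\theta_t\tilde\theta_t^\top)_{t\le T}.$$

2. **Variance reduction.** Set $\eta=\min\{1,T/n^2\}/(4M^2)$ and visit each $i\in I_2$ once. If $s_i^2>M$, leave $w$ unchanged. Otherwise compute $B=G_iw$ and update, for all $t$,
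$$z_t\leftarrow z_t-\eta\,x_{i,t}B^\top c_{i,t}^\top,\qquad H_t\leftarrow H_t+\eta\,c_{i,t}^\top c_{i,t}B .$$
Let $\widehat w=(\widehat z_t,\widehat H_t)_{t\le T}$ be the average of the iterates $w_0,\dots,w_{n-1}$.

3. **Evaluation.** With $\widehat Q=(nT)^{-1}\sum_{i\in I_3}\sum_tc_{i,t}^\top c_{i,t}$, form
$$\widehat B=\frac1T\sum_t\widehat H_t+\widehat Q^{-}\,\frac1n\sum_{i\in I_3}G_i\widehat w .$$
The estimator $\widehat\Gamma$ consists of the $K$ leading left singular vectors of $\widehat B$.

The procedure takes $M$ as an input, and its running time is linear in $NT$.⁴

> ⁴ Step 2 is the Widrow–Hoff rule with target zero. Lemma 5 adapts its standard analysis (Cesa-Bianchi et al., 1996; Srebro et al., 2010). The use of separate subsamples to shrink remainders follows the cross-fitting literature, such as Newey and Robins (2018).

# 4 The Optimal Rate of $\Gamma$ Estimation

## 4.1 Matching Bounds

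**Theorem 1** (Lower Bound — Every Sample Size). *For all $N\ge2$ and $T\ge1$, every estimator satisfies*

$$\sup_{P\in\mathcal P(M)}P\left\{d(\widehat\Gamma,\Gamma)\ge r_{N,T}/100\right\}\ge\frac14 .$$

**Theorem 2** (Upper Bound). *For all $N\ge3$, $T\ge1$, and $u>0$, the estimator of Section 3.2 satisfies*

$$\sup_{P\in\mathcal P(M)}P\left\{d(\widehat\Gamma,\Gamma)>u\,r_{N,T}\right\}\lesssim\frac1u+\frac1{\sqrt N}+\frac1{\sqrt T}. \tag{4}$$

The idea behind Theorem 1 is as follows. Take time-invariant instruments, stacked in an $N\times L$ matrix $C$. Let the errors load on $2N$ omitted Gaussian shocks with random loadings $A$. However large $T$ is, the data reveal no more about $\Gamma$ than does the covariance matrix $C\Gamma\Gamma^\top C^\top+AA^\top$.

Turning $\Gamma$ through an angle $h$ changes this matrix by a rank-two term of size $Nh$. In any fixed direction, the Wishart matrix $AA^\top$ has an independent fluctuation of size $N^{-1/2}$. That fluctuation hides the change until $h$ reaches $N^{-3/2}$.⁵

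> ⁵ The ability of Wishart noise to mask a low-rank shift is used in differential privacy (Sheffet, 2015). The reduction to two hypotheses is Le Cam's (see Tsybakov, 2009).

## 4.2 A Fixed Process

KPS hold the process fixed as the sample grows, whereas the panels behind Theorem 1 depend on $N$ and $T$. The threshold is the same under their convention. With $\iota_k$ the $k$th unit vector, define

$$\Gamma_\alpha:=[\,\iota_1\cos\alpha+\iota_{K+1}\sin\alpha,\ \iota_2,\dots,\iota_K\,].$$

**Theorem 3** (Lower Bound — Fixed Process). *Suppose $\sup_NT_N/N^2=\infty$. There is a single law of $(c,f,e)$ such that every $\Gamma_\alpha$ yields a panel in $\mathcal P(M)$ and the following holds. For every sequence of estimators and Lebesgue-almost every $\alpha$, $\sqrt{NT_N}\,d(\widehat\Gamma,\Gamma_\alpha)$ is not bounded in probability under $\Gamma_\alpha$.*

Theorems 2 and 3 together give the exact range of panel shapes.

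**Corollary 1.** *Let $T_N\to\infty$. Some estimator is $\sqrt{NT_N}$-consistent at every panel in $\mathcal P(M)$ if and only if $T_N=O(N^2)$.*

# 5 Least Squares in Long Panels

A single omitted shock is enough to separate least squares from the optimal rate.

**Proposition 1** (Non-Normal Limit). *There is a panel in $\mathcal P(M)$ with $K=1$, $L=2$, and $\Gamma=(1,0)^\top$ for which the following holds. Let $(1,\widehat\gamma)^\top$ be the least squares estimator, normalized by its first entry as in the KPS condition $\Theta_{\rm X}$. As $N,T\to\infty$,*

$$\sqrt{NT}\,\widehat\gamma\xrightarrow{d}Z_0+\sqrt\kappa\,Z_1Z_2\quad\text{if }T/N\to\kappa<\infty,$$

$$N\widehat\gamma\xrightarrow{d}Z_1Z_2\quad\text{if }T/N\to\infty,$$

*where $Z_0,Z_1,Z_2$ are independent standard normals.*

The first limit has fourth cumulant $6\kappa^2$, so it is not normal for $\kappa>0$. This disproves the conjecture in Section 5.2 of KPS. Because $Z_1Z_2$ is random, no deterministic recentering restores normality or removes the $1/N$ term.

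# 6 Time-Varying Instrument Moments

Assumption D(1) controls the equally weighted sum of scores. When $\Omega_t$ varies, estimation involves other weights, which D(1) leaves uncontrolled. The following condition controls them and still permits omitted common shocks.

**Assumption X** (Conditional Serial Dependence). *For every $T$, conditionally on all instruments and factors, the second moment matrix of $(e_{i,1},\dots,e_{i,T})$ has operator norm at most $M$.*

**Theorem 4** (Minimax Rates Without Assumption F).

*(4.a) Let $K=1$ and $L=2$, and consider the stochastic panels satisfying A–E and U. For all $N,T$, every estimator has*
$$\sup_PP\left\{d(\widehat\Gamma,\Gamma)\ge N^{-1/2}/140\right\}\ge\frac14 .$$
*Some estimator satisfies (4) over this class with $N^{-1/2}$ in place of $r_{N,T}$.*

*(4.b) For any $K<L$, consider the stochastic panels satisfying A–E, U, and X. The bound of Theorem 1 holds over this class. For $N\ge5L$, the estimator of Appendix C.5 satisfies (4) over this class.*

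# 7 Conclusion

Under uniform moment and factor strength bounds, the IPCA loading map can be estimated at rate $\sqrt{NT}$ up to $T\asymp N^2$ and no further. Reaching this boundary requires an estimator other than least squares. Our results concern rates in balanced panels with $K$ and $L$ fixed. We have not derived a limiting distribution for the new estimators.

# Appendix

## A Notation

The norm $\|\cdot\|$ is Euclidean or Frobenius. For a time series, $\|y\|^2:=T^{-1}\sum_t\|y_t\|^2$, and $\|w\|^2:=\|z\|^2+\|H\|^2$. Thus $\|\langle y,z\rangle\|\le\|y\|\,\|z\|$. Products of time series are taken date by date.

We write TV for total variation distance and use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the *two-point bound*: if two models have $\mathrm{TV}\le1/2$ and parameters at distance at least $2\delta$, then every estimator errs by at least $\delta$ with probability at least $1/4$ under one of them.

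## B Proofs of the Lower Bounds

### B.1 The Construction

The omitted shocks must look like additional factors within the sample. Their products with the factors must also cancel in the long run, so that D(1) holds. We arrange both by repeating the shocks with opposite signs at long lags.

Let $j$ range over $\{1\}$ or over all positive integers, and let $N_j\ge2$ and $T_j\ge1$ be given. Choose integers with

$$p_1\ge2,\qquad p_{j+1}\ge p_j+2,\qquad 2^{p_j-1}\ge T_j .$$

Let $\omega$ be a uniform 2-adic integer, that is, a sequence of i.i.d. fair binary digits, with addition by carrying. The map $\omega\mapsto\omega+1$ is measure preserving and ergodic. For dates $t,s\in\mathbb Z$, define:

- $\chi_j(t)=1$ or $-1$ according as digit $p_j$ of $\omega+t$ is $0$ or $1$;
- $t\sim_js$ if $\omega+t$ and $\omega+s$ agree outside digits $p_1,\dots,p_j$;
- $t\sim s$ if $t\sim_js$ for some $j$.

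Each $\sim_j$ class has $2^j$ elements and diameter below $2^{p_j+1}$, and $\chi_j$ sums to zero over it. If $t\sim s$ and $p_m$ is their highest differing digit, then

$$|t-s|\ge2^{p_m}-\sum_{l<m}2^{p_l}>2^{p_m-1}\ge4^m/2 .$$

This inequality has three consequences.

- **(i)** Each $\sim$ class contains at most $\sqrt{2T}$ of the dates $1,\dots,T$.
- **(ii)** On the dates $1,\dots,T_j$, the relations $\sim$ and $\sim_j$ coincide, and $\chi_j$ is constant on each class.
- **(iii)** The possible differences $t-s$ of equivalent dates form a nonrandom set of density zero. Indeed, at most $3^m$ of them are below $R$ in absolute value, where $m$ is the largest integer with $4^m<2R$.

Given $\omega$, attach independent $N(0,\mathbb I_K)$ vectors to the $\sim$ classes, and let $f_t$ be the vector attached to the class of $t$. Independently for each $j$, attach independent $N(0,\mathbb I_{2N_j})$ vectors to the $\sim_j$ classes to obtain $g^j_t$. Set $\xi^j_t=\chi_j(t)g^j_t$.

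Independently of these aggregates and of one another, draw:

- $c_i$ uniformly from $\{\pm1\}^L$;
- row vectors $\tilde a_{ij}\sim N(0,\mathbb I_{2N_j}/(2N_j))$;
- $\varepsilon_{i,t}\sim N(0,1)$.

Put $a_{ij}=\tilde a_{ij}\mathbf 1\{\|\tilde a_{ij}\|\le3\}$ and

$$c_{i,t}=c_i,\qquad e_{i,t}=\sum_j2^{-j}a_{ij}\xi^j_t+\varepsilon_{i,t}. \tag{5}$$

### B.2 Verifying the Assumptions

**Lemma 1.** *For every $\alpha$, the panel (5) with $\Gamma=\Gamma_\alpha$ belongs to $\mathcal P(M)$ and satisfies X.*

*Proof.* **Stochastic panel.** The aggregate process $\mathcal Z_t=(\omega+t,f_t,(\xi^j_t)_j)$ is stationary. Let $\phi,\psi$ be bounded functions of finitely many of its dates, and let $\psi_k$ be $\psi$ shifted by $k$ periods. By (iii), $\phi$ and $\psi_k$ are independent given $\omega$ for all $k$ outside a set of density zero. Ergodicity of $\omega\mapsto\omega+1$ then gives $\mathbb E[\phi\psi_k]\to\mathbb E\phi\,\mathbb E\psi$ in Cesàro mean. Hence $\mathcal Z$ is ergodic.

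Individuals are i.i.d. given $\mathcal Z$, so $\mathfrak F=\sigma(\mathcal Z)$ up to null sets. An event invariant under both shifts is thus an invariant event of $\mathcal Z$, and is trivial.

**A, B, C, E, F, U(1), U(2), X.** Clearly A holds and $\Omega_t=\mathbb I_L$. Given $(\omega,c,a)$, the history $e_{i,\cdot}$ is centered Gaussian and independent of $f$, with covariance

$$\mathbf 1\{t=s\}+\sum_j4^{-j}\|a_{ij}\|^2\chi_j(t)\chi_j(s)\mathbf 1\{t\sim_js\}.$$

The variances are at most $4$, and the absolute row sums are at most $1+9\sum_j2^{-j}\le10$. The terms $c_i^\top e_{i,t}$ of distinct individuals are uncorrelated. These facts give all the listed conditions.

**U(3).** Given $(\omega,c,a)$, the vector $(x_{i,t})_{t\le T}$ is centered Gaussian. Its covariance $\Sigma$ has entries bounded by $L+4$ and, by (i), at most $\sqrt{2T}$ nonzero entries per row. With $\bar\sigma^2=\operatorname{tr}\Sigma/T\le L+4$, the conditional fourth moment of $s_i^2-\bar\sigma^2$ is

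$$\frac{12(\operatorname{tr}\Sigma^2)^2+48\operatorname{tr}\Sigma^4}{T^4}\le\frac{120(L+4)^4}{T}.$$

For $M\ge2(L+4)$ we have $s_i^2\mathbf 1\{s_i^2>M\}\le2(s_i^2-\bar\sigma^2)^4$, which gives U(3).

**U(4).** By (i), $\mathbb E\|\langle f,f\rangle-\mathbb I_K\|^2\le(K^2+K)\sqrt{2/T}$. Apply Chebyshev's inequality.

**D.** Given $(c,f)$, the contribution of $\varepsilon$ to the statistic in D(1) is Gaussian. Its covariance converges in probability to the identity.

The sum of $\xi^j_tf_t^\top$ over a complete $\sim_j$ class is zero. At most $\min\{T,2^{p_j+2}\}$ sample dates belong to incomplete classes. Each class has at most $2^j$ dates, and distinct classes, levels $j$, and individuals contribute uncorrelated terms. The contribution of all omitted shocks therefore has second moment at most

$$9LK\sum_j2^{-j}\min\{1,2^{p_j+2}/T\}\longrightarrow0 .$$

This proves D(1). Part D(2) is the i.i.d. central limit theorem given $\mathcal Z$. With a single level, the $f_t$ are i.i.d. vectors each repeated once at a fixed lag, so the KPS condition D(3) also holds. □

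### B.3 Indistinguishability

**Lemma 2** (Wishart Shifts). *Let $N\ge2$ and $W=XX^\top$, where $X$ is $N\times2N$ with i.i.d. standard normal entries. For unit vectors $v_k$ and real numbers $b_k$,*

$$\mathrm{TV}\Big(W,\ W+\sum_kb_kv_kv_k^\top\Big)\le\frac{\sum_k|b_k|}{2\sqrt N}.$$

*Proof.* TV obeys the triangle inequality and is unchanged by a common translation, so it suffices to treat one term $bvv^\top$. By rotational invariance, take $v=\iota_1$.

Split the first row of $X$ into its projection on the span of the other rows and a residual. The residual's squared length is $\chi^2_{N+1}$, independent of the projection and the other rows. It enters $W$ only as a summand of $W_{11}$. The distance is thus at most $\mathrm{TV}(\chi^2_{N+1},\chi^2_{N+1}+b)$.

For a unimodal density, this is at most $|b|$ times the maximum of the density. By Stirling's lower bound, that maximum is at most $1/(2\sqrt{\pi(N-1)})\le1/(2\sqrt N)$. □

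**Lemma 3.** *Let $(N,T)=(N_j,T_j)$, and let $P_\alpha$ be the law of the observed sample from (5) under $\Gamma_\alpha$. Then*

$$\mathrm{TV}(P_\alpha,P_\beta)\le\min\Big\{\tfrac12\sqrt{NT}\,|\alpha-\beta|,\ \ 2\cdot4^jN^{3/2}|\alpha-\beta|+2N\,300^{-N}\Big\}.$$

*Proof.* For the first bound, reveal all primitives except $\varepsilon$. The divergence is then $NT\|\Gamma_\alpha-\Gamma_\beta\|^2/2\le NT(\alpha-\beta)^2/2$, and Pinsker's inequality applies.

For the second, replace $a_{ij}$ by $\tilde a_{ij}$ at level $j$. Chernoff's bound gives $\Pr\{\|\tilde a_{ij}\|>3\}\le(9e^{-8})^N\le300^{-N}$. Each law therefore moves by at most $N\,300^{-N}$.

Stack the $c_i$ in $C$ and the $\tilde a_{ij}$ in $A$, and condition on $(\omega,C)$. The other levels and $\varepsilon$ form an independent additive term whose law does not involve $\alpha$. It suffices to compare the laws of

$$y_t=C\Gamma_\alpha f_t+2^{-j}A\xi^j_t,\qquad t\le T .$$

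By (ii), given also $A$, the vector $y_t$ is constant on each class. Across classes it is i.i.d. centered Gaussian with covariance

$$\Sigma_\alpha=C\Gamma_\alpha\Gamma_\alpha^\top C^\top+\frac{W}{2N4^j},\qquad W:=2NAA^\top .$$

So $y$ is generated from $\Sigma_\alpha$ by a Markov kernel that does not depend on $\alpha$. The conditional distance is at most

$$\mathrm{TV}\big(W,\ W+2N4^j\,C\Delta C^\top\big),\qquad\Delta:=\Gamma_\beta\Gamma_\beta^\top-\Gamma_\alpha\Gamma_\alpha^\top .$$

The nonzero eigenvalues of $\Delta$ are $\pm\sin(\alpha-\beta)$, and $\mathbb E\|Cv\|^2=N$ for every unit vector $v$. Apply Lemma 2 and average over $C$. The result is at most

$$\frac{2N4^j\cdot2N|\alpha-\beta|}{2\sqrt N}=2\cdot4^jN^{3/2}|\alpha-\beta| .\qquad\square$$

### B.4 Proof of Theorem 1

Use one level, with $(N_1,T_1)=(N,T)$, and set $h=\max\{(NT)^{-1/2},N^{-3/2}\}/20$. Whichever term is larger, Lemma 3 gives $\mathrm{TV}(P_0,P_h)\le1/2$. Also $d(\Gamma_0,\Gamma_h)=\sin h\ge r_{N,T}/50$. Lemma 1 and the two-point bound complete the proof. □

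### B.5 Proof of Theorem 3

Choose $N_j\uparrow\infty$ such that $T_j:=T_{N_j}\ge16^jj^2N_j^2$, and use infinitely many levels. Then $\delta_j:=(N_jT_j)^{-1/2}$ satisfies $4^jN_j^{3/2}\delta_j\le1/j$.

Fix positive integers $u$ and $m$. At sample size $(N_j,T_j)$, let

$$\pi_j(\alpha):=P_\alpha\{d(\widehat\Gamma,\Gamma_\alpha)\le u\delta_j\}.$$

For large $j$, the $m$ parameters with angles $\alpha+3ul\delta_j$, $0\le l<m$, are more than $2u\delta_j$ apart. Their success events are therefore disjoint. By Lemma 3, each of their laws is within $6um/j+2N_j300^{-N_j}$ of $P_\alpha$. Hence, uniformly in $\alpha$,

$$\sum_{l=0}^{m-1}\pi_j(\alpha+3ul\delta_j)\le1+o(1).$$

Integrating over a period gives $\limsup_j\int_0^{2\pi}\pi_j\le2\pi/m$. Since $m$ is arbitrary, the integrals tend to zero. By Fatou's lemma, for almost every $\alpha$ we have $\liminf_j\pi_j(\alpha)=0$ for all integers $u$ simultaneously. This rules out boundedness in probability. □

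### B.6 Proof of Proposition 1

Partition time into consecutive pairs, with a fair random phase. On each pair, let $(f_t,\xi_t)$ take the values $(f,\xi)$ and then $(f,-\xi)$, where $f,\xi$ are fresh independent fair signs. Let $c_i$ be uniform on $\{\pm1\}^2$, and set

$$e_{i,t}=a_i\xi_t+\varepsilon_{i,t},$$

with fair signs $a_i$ and standard normal $\varepsilon_{i,t}$, all independent.

This is a stochastic panel. It has $\Omega_t=\mathbb I_2$, $f_t^2=1$, $|\sum_tf_t\xi_t|\le2$, and errors that are uncorrelated beyond lag one. Each $x_{i,t}$ is a bounded term plus $\varepsilon_{i,t}$. Assumptions A–F and U follow, with the limit in D(1) coming from $\varepsilon$ alone.

Let $Q=C^\top C/N\xrightarrow{p}\mathbb I_2$, and work on the event that $Q$ is invertible. After concentrating out the factors, $Q^{1/2}(1,\widehat\gamma)^\top$ is a leading eigenvector of $\langle y,y\rangle$, where

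$$y_t:=Q^{-1/2}C^\top x_t/N=bf_t+N^{-1/2}(Z\xi_t+\zeta_t).$$

Here $b=Q^{1/2}\iota_1$ and $Z=(C^\top C)^{-1/2}C^\top a$. The $\zeta_t$ are i.i.d. $N(0,\mathbb I_2)$, independent of $(C,a,f,\xi)$.

Put $V=T^{-1/2}\sum_tf_t\zeta_t$, so that $(Z,V)\xrightarrow{d}N(0,\mathbb I_4)$. Then $\langle y,y\rangle=bb^\top+R$, with

$$R=\frac{bV^\top+Vb^\top+o_p(1)}{\sqrt{NT}}+\frac{ZZ^\top+\mathbb I_2+o_p(1)}{N}.$$

The leading eigenvector is proportional to $b+(\mathbb I_2-\Pi_b)Rb/\|b\|^2+O_p(\|R\|^2)$. Multiply by $Q^{-1/2}$ and use $Q^{-1/2}b=\iota_1$ to obtain

$$\widehat\gamma=\frac{V_2}{\sqrt{NT}}+\frac{Z_1Z_2}{N}+o_p\Big(\frac1{\sqrt{NT}}+\frac1N\Big).$$

Both limits follow. □

### B.7 The Lower Bounds in Theorem 4

The lower bound in (4.b) follows from the proof of Theorem 1, since those panels satisfy X.

For (4.a), let $h=1/(10\sqrt N)$. Let the season $\sigma_t\in\{+1,-1\}$ alternate, with a fair random start, and let $g_t$ be i.i.d. fair signs. The two models are

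$$\Gamma=(1,1)^\top,\ \ f_t=g_t\qquad\text{and}\qquad\Gamma'=(1,1+h/3)^\top,\ \ f'_t=(1+\sigma_th)g_t .$$

Rescaling $\Gamma$ and $\Gamma'$ to unit length changes only constants.

**Individuals.** Each individual belongs to a group $l\in\{1,2\}$, the two being equally likely. She has $(q^+,q^-)=(4,1)$ with probability $\pi_l$ and $(1,4)$ otherwise. Define $\Delta_l^\pm:=\Gamma'_l(1\pm h)-1$, so that

$$\Delta_1^\pm=\pm h,\qquad\Delta_2^+=h(4+h)/3,\qquad\Delta_2^-=-h(2+h)/3 .$$

Her type determines the uniformly bounded quantities

$$v=\frac{(1+h)q^+\Delta_l^++(1-h)q^-\Delta_l^-}{2h},\qquad v'=\frac{q^+\Delta_l^++q^-\Delta_l^-}{2h}.$$

Writing $q=q^{\sigma_t}$, her data in both models are

$$c_{i,t}=\sqrt q\,\iota_l^\top,\qquad x_{i,t}=\big(\sqrt q+\sigma_tv/\sqrt q\big)g_t+\varepsilon_{i,t},$$

with i.i.d. standard normal $\varepsilon_{i,t}$. Direct substitution gives the two sets of errors:

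$$c_{i,t}^\top e_{i,t}=\big(\sigma_tv\,g_t+\sqrt q\,\varepsilon_{i,t}\big)\iota_l,\qquad c_{i,t}^\top e'_{i,t}=\big(\sigma_t(1-\sigma_th)v'g_t+\sqrt q\,\varepsilon_{i,t}\big)\iota_l .$$

**Assumption A.** This requires $\mathbb E[v\mid l]=0$ in the first model and $\mathbb E[v'\mid l]=0$ in the second. Let $\varrho_l=-\Delta_l^-/\Delta_l^+\in[1/2,1]$. The ratio $y=\mathbb E[q^+\mid l]/\mathbb E[q^-\mid l]$ must equal $\varrho_l(1-h)/(1+h)$ in the first model and $\varrho_l$ in the second.

In each model we therefore set $\pi_l=(4y-1)/(3+3y)$. Both ratios lie in $[0.4,1]$ and differ by at most $2h$. So the two values of $\pi_l$ lie in $[1/7,1/2]$ and differ by at most $2h$.

**Other assumptions.** Apart from the $\varepsilon$ terms, the scores $c_{i,t}^\top e_{i,t}f_t$ and $c_{i,t}^\top e'_{i,t}f'_t$ equal $\sigma_tv\,\iota_l$ and $\sigma_t(1-h^2)v'\iota_l$. These have mean zero across individuals and cancel over consecutive dates. The $\varepsilon$ terms are conditionally Gaussian, with an average covariance that converges to a constant. This gives D(1) and U(2).

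The terms in E vanish unless $i=j$ and $t=s$. Also $\Omega_t\succeq\mathbb I_2/2$, the squared factors are bounded above and away from zero, and $x_{i,t}$ is a bounded term plus $\varepsilon_{i,t}$. The remaining parts of A–E and U follow.

**Distance.** Given the types, the data have the same law in both models. The divergence between the type laws is at most $(2h)^2/(\frac17\cdot\frac67)\le36h^2$ per individual. Hence $\mathrm{TV}\le\sqrt{18Nh^2}<1/2$ for every $T$. Since $d(\Gamma,\Gamma')\ge h/7$, the two-point bound applies. □

## C Proofs of the Upper Bounds

### C.1 The Pilot

For symmetric $Q$ and $\Omega\succeq\mathbb I/M$,

$$\|Q^-\|_{\rm op}\le2M,\qquad\|\mathbb I-Q^-\Omega\|_{\rm op}\le2M\|Q-\Omega\| . \tag{6}$$

Indeed, if $Q^-=Q^{-1}$, then $\mathbb I-Q^-\Omega=Q^{-1}(Q-\Omega)$. Otherwise $Q^-=0$ and $\|Q-\Omega\|>1/(2M)$.

**Lemma 4.** *Under A and U(1), $\mathbb E\|w_0-w^*\|^2\lesssim1/n$.*

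*Proof.* Write $\tilde\theta_t=Q_t^-m_t$, where $Q_t$ and $m_t$ are the two averages in Step 1. Then

$$\tilde\theta_t-\theta_t=Q_t^-(m_t-\Omega_t\theta_t)-(\mathbb I-Q_t^-\Omega_t)\theta_t .$$

Given $\mathfrak F$, both $m_t-\Omega_t\theta_t$ and $Q_t-\Omega_t$ are averages of $n$ centered i.i.d. terms. The fourth moment of such an average is at most $3n^{-2}$ times that of one term. With (6), this gives $\mathbb E\|\tilde\theta_t-\theta_t\|^4\lesssim n^{-2}$. Finally,

$$\|\tilde\theta_t\tilde\theta_t^\top-\theta_t\theta_t^\top\|\le2\|\theta_t\|\,\|\tilde\theta_t-\theta_t\|+\|\tilde\theta_t-\theta_t\|^2,$$

and the Cauchy–Schwarz inequality completes the proof. □

### C.2 Variance Reduction

**Lemma 5.** *Let $G$ be a random linear map between Euclidean spaces, and let $\mathcal E$ be an event on which $\|G\|_{\rm op}^2\le\Lambda$, where $1\le\Lambda\lesssim1$. Given $\mathfrak F$, let $(G_k,\mathcal E_k)_{k\le n}$ be i.i.d. copies of $(G,\mathcal E)$, independent of $w_0$. Let $w^*$ be $\mathfrak F$-measurable, and suppose*

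$$\mathbb E\|w_0-w^*\|^2\lesssim\frac1n,\qquad\mathbb E\|Gw^*\|^2\lesssim\frac1T,\qquad\mathbb E\big[\|G\|_{\rm op}^2\mathbf 1_{\mathcal E^c}\big]\lesssim\frac1T .$$

*With $\eta=\min\{1,T/n^2\}/(2\Lambda)$ and $G_k^\dagger$ the adjoint, define*

$$w_k=w_{k-1}-\eta\,\mathbf 1_{\mathcal E_k}G_k^\dagger G_kw_{k-1},\qquad\widehat w=\frac1n\sum_{k=0}^{n-1}w_k .$$

*For fixed $w$, let $\rho(w):=(\mathbb E_{\mathfrak F}\|Gw\|^2)^{1/2}$. Then*

$$\mathbb E\|\widehat w-w^*\|^2\lesssim n^{-1},\qquad\mathbb E\rho(\widehat w)\lesssim T^{-1/2}+n^{-1}.$$

*Proof.* Put $\tilde G_k=\mathbf 1_{\mathcal E_k}G_k$, and define $\tilde\rho$ from $\mathbf 1_{\mathcal E}G$ as $\rho$ is defined from $G$. Let $a=\|\tilde G_kw_{k-1}\|$ and $b=\|\tilde G_kw^*\|$. Since $\eta\Lambda\le1/2$,

$$\|w_k-w^*\|^2-\|w_{k-1}-w^*\|^2\le-2\eta a^2+2\eta ab+\tfrac\eta2a^2\le-\tfrac\eta2a^2+\eta b^2 .$$

Conditional independence gives $\mathbb Ea^2=\mathbb E\tilde\rho(w_{k-1})^2$. Take expectations, sum over $k$, and use convexity to obtain

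$$\mathbb E\|\widehat w-w^*\|^2\lesssim\frac1n+\frac{\eta n}T\lesssim\frac1n,\qquad\mathbb E\tilde\rho(\widehat w)^2\lesssim\frac1{\eta n^2}+\frac1T\lesssim\frac1{n^2}+\frac1T .$$

By the triangle inequality,

$$\rho(\widehat w)\le\tilde\rho(\widehat w)+\rho(w^*)+\big(\mathbb E_{\mathfrak F}[\|G\|_{\rm op}^2\mathbf 1_{\mathcal E^c}]\big)^{1/2}\|\widehat w-w^*\| .$$

Take expectations and apply Cauchy–Schwarz to each term. □

### C.3 From Matrices to Subspaces

**Lemma 6.** *Let $\widehat\Gamma$ consist of the $K$ leading left singular vectors of a random matrix $\widehat B$. Suppose U(4) holds and, for some random matrix $S$ and number $r>0$,*

$$\mathbb E\|(\mathbb I-\Pi_\Gamma)\widehat B\|\lesssim r,\qquad\mathbb E\|\widehat B-S\|\lesssim N^{-1/2},\qquad\sigma_K(S)\gtrsim\lambda_{\min}\langle f,f\rangle .$$

*Then $\Pr\{d(\widehat\Gamma,\Gamma)>ur\}\lesssim u^{-1}+N^{-1/2}+T^{-1/2}$.*

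*Proof.* The singular value decomposition gives

$$d(\widehat\Gamma,\Gamma)=\|(\mathbb I-\Pi_\Gamma)\widehat\Gamma\|_{\rm op}\le\frac{\|(\mathbb I-\Pi_\Gamma)\widehat B\|}{\sigma_K(\widehat B)} .$$

We have $\sigma_K(\widehat B)\ge\sigma_K(S)-\|\widehat B-S\|$. By U(4) and Markov's inequality, the denominator exceeds a positive constant outside an event of probability $\lesssim N^{-1/2}+T^{-1/2}$. Apply Markov's inequality to the numerator. □

### C.4 Proof of Theorem 2

Cauchy–Schwarz gives $\|G_i\|_{\rm op}^2\le Ms_i^2+M^2$. Step 2 is the recursion of Lemma 5 with $\mathcal E=\{s_i^2\le M\}$ and $\Lambda=2M^2$. The lemma's three conditions follow from Lemma 4, U(2), and U(3), respectively.

Condition on $\mathfrak F$ and on the data of groups $I_1$ and $I_2$. Let $\bar G$ be the average of $G_i\widehat w$ over $I_3$, and let $\mu$ be its conditional mean, so that $\|\mu\|\le\rho(\widehat w)$. Identity (3) gives

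$$\widehat B-\langle\theta,\widehat z\rangle=\widehat Q^-(\bar G-\mu)-(\mathbb I-\widehat Q^-\Omega)\Omega^{-1}\mu .$$

The conditional means of $\|\bar G-\mu\|$ and $\|\widehat Q-\Omega\|$ are at most $\rho(\widehat w)/\sqrt n$ and $M/\sqrt n$. By (6) and Lemma 5,

$$\mathbb E\|\widehat B-\langle\theta,\widehat z\rangle\|\lesssim n^{-1/2}\,\mathbb E\rho(\widehat w)\lesssim r_{N,T}.$$

The columns of $\langle\theta,\widehat z\rangle$ lie in the span of $\Gamma$. Moreover, $\mathbb E\|\langle\theta,\widehat z-\theta\rangle\|\lesssim n^{-1/2}$ and $r_{N,T}\le2N^{-1/2}$. Lemma 6 applies with $S=\langle\theta,\theta\rangle$. □

### C.5 The Upper Bounds in Theorem 4

For (4.a), take $\widehat B=\langle\tilde\theta,\tilde\theta\rangle$, which is essentially the regressed-PCA of Chen et al. (2023). Lemmas 4 and 6 apply with $S=\langle\theta,\theta\rangle$ and $r=N^{-1/2}$.

For (4.b), let $n=\lfloor N/(5L)\rfloor$. Use $n$ individuals for the pilot $\tilde\theta$, and form $4n$ disjoint blocks of $L$ individuals from the rest.

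**Block statistics.** We weight block regressions by determinants, a device familiar from volume sampling (Dereziński and Warmuth, 2017). For a block $b$, define

$$Q_{b,t}=\sum_{i\in b}c_{i,t}^\top c_{i,t},\qquad D_{b,t}=\det Q_{b,t},\qquad Y_{b,t}=\operatorname{adj}(Q_{b,t})\sum_{i\in b}c_{i,t}^\top x_{i,t}.$$

The identity $\operatorname{adj}(Q+vv^\top)v=\operatorname{adj}(Q)v$ shows that $Y_{b,t}=D_{b,t}\theta_t+W_{b,t}$, where

$$W_{b,t}=\sum_{i\in b}\operatorname{adj}\big(Q_{b,t}-c_{i,t}^\top c_{i,t}\big)\,c_{i,t}^\top e_{i,t}.$$

Each adjugate involves only the other members of the block, so A gives $\mathbb E_{\mathfrak F}W_{b,t}=0$. The determinants are bounded, and expanding them gives

$$\delta_t:=\mathbb E_{\mathfrak F}D_{b,t}=L!\det\Omega_t\ge M^{-L}.$$

As a limit of cross-sectional averages, $\delta_t$ is a function of the instruments.

If the $\phi_t$ are functions of the instruments and factors with $|\phi_t|\lesssim\|f_t\|$, then X implies

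$$\mathbb E\Big(\frac1T\sum_t\phi_te_{i,t}\Big)^2\lesssim\frac1T . \tag{7}$$

**Variance reduction.** Arrange $2n$ of the blocks in pairs $(b,b')$. Each pair defines the observable map

$$Gz:=\langle D_{b'}Y_b-D_bY_{b'},\,z\rangle=\langle D_{b'}W_b-D_bW_{b'},\,z\rangle .$$

It satisfies $\|G\|_{\rm op}^2\lesssim\max_{i\in b\cup b'}s_i^2$. Let $\mathcal E$ be the event that this maximum is at most $M$. By Lemma 4, (7), and U(3), Lemma 5 applies with $w_0=\tilde\theta$ and $w^*=\theta$. Call its output $\widehat z$.

Averaging over block $b'$ and using Jensen's inequality gives, for every fixed $z$,

$$\mathbb E_{\mathfrak F}\|\langle\delta W_b,z\rangle\|^2\le\rho(z)^2 . \tag{8}$$

**Evaluation.** Let $\bar Y=\bar D\theta+\bar W$ be the average over $n$ further blocks, and let $\bar D'$ be the average of $D_b$ over the last $n$ blocks. Define $\widehat\Gamma$ by the $K$ leading left singular vectors of

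$$\widehat B:=\langle\bar D'\bar Y,\widehat z\rangle=\langle\bar D'\bar D\theta,\widehat z\rangle+\langle\delta\bar W,\widehat z\rangle+\langle(\bar D'-\delta)\bar W,\theta\rangle+\langle(\bar D'-\delta)\bar W,\widehat z-\theta\rangle .$$

We treat the four terms in order.

1. The first has its columns in the span of $\Gamma$. Its expected distance from $S=\langle\delta^2\theta,\theta\rangle$ is $\lesssim n^{-1/2}$, and $\sigma_K(S)\ge M^{-2L}\lambda_{\min}\langle f,f\rangle$.
2. Given $\mathfrak F$ and $\widehat z$, the second is an average of $n$ centered i.i.d. terms. By (8), its expected norm is at most $n^{-1/2}\mathbb E\rho(\widehat z)\lesssim r_{N,T}$.
3. Given $\mathfrak F$ and $\bar D'$, the third is also such an average. By (7), its second moment is $\lesssim1/(nT)$.
4. Conditional independence gives $\mathbb E\|(\bar D'-\delta)\bar W\|^2\lesssim n^{-2}$. By Lemma 5 and Cauchy–Schwarz, the fourth has expected norm $\lesssim n^{-3/2}$.

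Lemma 6, with $r=r_{N,T}$, completes the proof. □
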